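\documentclass[prl,reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{hyperref}

\begin{document}

\title{Macroscopic Rigidity Characterizes Cauchy Synapses in Mean-Field Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One population of threshold units with Cauchy couplings is known to relax to a single collective state. We ask whether a richer circuit built from the same synapses can hold two activity levels or sustain a rhythm. Within mean-field theory, for bounded nonnegative rates and nonnegative kernels, it cannot. Under constant input, every strongly connected circuit of populations with centered Cauchy couplings has one attracting state, whatever its gain functions, wiring and delays. Its gain control also survives feedback. In a weighted mean-square norm, with inputs measured in units of the self-generated noise, recurrence raises the worst-case gain only from $1/\pi$ to $\sqrt3/\pi$, however close the circuit is to criticality, and this constant is optimal. Conversely, for every other nonzero infinitely divisible coupling law we construct a mean-field network of at most four binary populations, in general with nonmonotone gains, that has two stable active states and a stable oscillation. Among these laws, only the centered Cauchy law guarantees a single attractor.
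\end{abstract}

\maketitle

\textit{Introduction.}---
Interacting neural populations commonly show multistability and oscillations \cite{WilsonCowan,Brunel}. Even couplings of zero mean can produce such behavior, because the activity sets the width of the input distribution. A Gaussian network of threshold units, for example, jumps discontinuously between silence and high activity \cite{KOT}. These instabilities are useful for memory and rhythm generation, but they obstruct operation near a continuous transition.

Cauchy couplings behave differently. Ku\'smierz, Ogawa and Toyoizumi found a continuous onset of activity for binary units in discrete time \cite{KOT}. Kojima showed that the dynamical mean-field theory (DMFT) closes for all nonnegative kernels and rates \cite{Kojima}. For one population with an exponential kernel, that work obtained a gradient flow, the phase portrait of threshold units, and an automatic gain control (AGC). It also bounded the open-loop sensitivity for $\alpha$-stable couplings. In a spiking model, however, a slight excitatory bias of the Cauchy couplings restores bistability \cite{Tonjes}. Other studies of heavy-tailed networks address microscopic chaos \cite{Wardak,Xie,TailIndex}. These results leave the origin of the simple collective dynamics unclear. A scalar flow cannot oscillate in any case, and uniqueness for threshold units follows from the concavity of one explicit function. Neither argument applies to several populations with delays and general gains.

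Here we show that the simplicity is a property of the synaptic law. Working with the DMFT equations for nonnegative kernels and bounded nonnegative rates, we prove that every strongly connected Cauchy circuit under constant input has a single attractor, and we locate its phase boundary. We then obtain a sharp bound on the closed-loop gain, with a constant that does not depend on the circuit. Finally, we prove that every other nonzero infinitely divisible law, including those with heavier tails, allows bistability and oscillation in a suitable binary network.

The mechanism is that the population rate is a bounded harmonic function of the mean input and the noise scale. Several of our tools are known: the Schwarz--Pick lemma for harmonic functions \cite{Chen}, convergence through contraction of ratios \cite{Sung,Lemmens}, and Lyapunov sums weighted by a Perron vector \cite{Guo}. The stationary equation of one population also coincides with Biane's equation for free convolution with a semicircle law \cite{Biane}. To our knowledge, the circuit theorems and the converse are new. The converse differs from the characterization of the Cauchy family by M\"obius invariance \cite{Knight}, which underlies Lorentzian reductions of spiking networks \cite{Berry}.

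\textit{Multi-Population Mean-Field Closure.}---
Consider populations $a=1,\dots,n$ of $N$ units each. A unit $i$ of population $a$ has the state
\begin{equation}
x_i(t)=h_a(t)+\sum_b\sum_{j\in b}J_{ij}\,[G_{ab}*\phi_b(x_j)](t).
\end{equation}
The $J_{ij}$ are independent centered Cauchy variables of scale $g_{ab}/N$, with $g_{ab}\ge0$ and $\sum_bg_{ab}>0$. Each kernel $G_{ab}$ is a probability measure on $(0,\infty)$, so exponential filters, alpha functions and pure delays are all allowed. Each gain $\phi_a:\mathbb R\to[0,1]$ is measurable and not almost everywhere zero. It need not be monotone. The inputs $h_a(t)$ are measurable and locally bounded. We call the circuit \emph{strongly connected} if the matrix $(g_{ab})$ is irreducible.

The filtered outputs are nonnegative and Cauchy scales add, so the closure of Ref.~\cite{Kojima} applies to each pair of populations. It gives
\begin{equation}
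\begin{aligned}
m_a(t)&=M_a\big(h_a(t),\sigma_a(t)\big),\\
\sigma_a(t)&=\sum_bg_{ab}\,(G_{ab}*m_b)(t),
\end{aligned}
\label{eq:dmft}
\end{equation}
where $m_a$ is the population rate, $\sigma_a$ is the noise scale, and
\begin{equation}
M_a(h,\sigma)=\frac1\pi\int\frac{\sigma\,\phi_a(x)}{(x-h)^2+\sigma^2}\,dx .
\label{eq:poisson}
\end{equation}
A \emph{solution} is a measurable $m:\mathbb R\to[0,1]^n$ that obeys Eq.~\eqref{eq:dmft} for $t>0$ and whose history on $t\le0$ is bounded away from zero. A stationary state is \emph{active} if all its rates are positive. All our theorems concern mean-field equations. The convergence of finite networks to them is a separate question \cite{Touboul}. Complete proofs are in the Supplemental Material.

\textit{Single Attractor and Phase Boundary.}---
For any admissible gain, two values $m=M_a(h,\sigma)$ and $m'=M_a(h',\sigma')$ satisfy
\begin{multline}
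\frac{(m-m')^2}{mm'}\Big[1+\frac{\pi^2}{12}(m+m')^2\Big]\\
\le\frac{(\sigma-\sigma')^2+(h-h')^2}{\sigma\sigma'} .
\label{eq:key}
\end{multline}
At equal inputs, a population therefore turns a relative difference in noise into a smaller relative difference in rate. Mixing and filtering with nonnegative weights cannot enlarge that difference again.

\textbf{Theorem 1.} (a) \emph{Fix arbitrary inputs $h_a(t)$. If one solution satisfies $\inf_{a,t}m_a(t)>0$, then every solution $m'$ satisfies $m_a'(t)/m_a(t)\to1$. If the inputs are also constant, all solutions converge to the same active stationary state.}

(b) \emph{Let the circuit be strongly connected and the inputs constant. Define}
\begin{equation}
c_a=\frac1\pi\int\frac{\phi_a(x)}{(x-h_a)^2}\,dx ,
\label{eq:ca}
\end{equation}
\emph{and let $R$ be the spectral radius of $(c_ag_{ab})$, with $R=\infty$ if some $c_a$ is infinite. If $R\le1$, every solution tends to zero. If $R>1$, there is exactly one active stationary state, and every solution converges to it.}

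The kernels do not enter the phase boundary, and no delay can produce a collective oscillation. For one population with threshold $\theta>h$, the condition $R=1$ gives the known value $g_c=\pi(\theta-h)$ \cite{KOT,Kojima}.

\textit{Closed-Loop Automatic Gain Control.}---
At fixed noise scale, the sensitivity obeys $|\partial_hM_a|\le1/(\pi\sigma)$, a bound given for monotone gains in Ref.~\cite{Kojima} and attained by a step function at threshold. The response of a circuit also contains a feedback factor that diverges at criticality. The open-loop bound alone therefore does not control it.

Let $m^*$ be an active stationary state of a strongly connected circuit, with inputs $h^*$ and scales $\sigma^*$. The fraction of the noise in population $a$ that comes from population $b$ is
\begin{equation}
P_{ab}=g_{ab}m_b^*/\sigma_a^* .
\end{equation}
This stochastic matrix has a unique invariant probability vector $p$, and all $p_a$ are positive. We measure signals by
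\begin{equation}
\|f\|_T^2=\int_0^T\sum_ap_a\,f_a(t)^2\,dt .
\end{equation}

\textbf{Theorem 2.} \emph{Let a strongly connected circuit rest in the active state $m^*$ for $t\le0$ and then receive arbitrary inputs $h(t)$. For every $T>0$,}
\begin{equation}
\|m-m^*\|_T\le\frac{\sqrt3}{\pi}\,\Big\|\frac{h-h^*}{\sqrt{\sigma\sigma^*}}\Big\|_T .
\label{eq:agc}
\end{equation}
\emph{The same inequality, without the time integral, holds between active stationary states at two different inputs. In both forms the constant is optimal, already for one population.}

The bound holds at all amplitudes and frequencies. In units of the self-generated noise, feedback increases the worst-case gain by exactly the factor $\sqrt3$. In this norm, the susceptibility can diverge only if a noise scale vanishes. The Heaviside network has $\sigma^*dm^*/dh\to3/(2\pi)$ at onset \cite{Kojima}, which is about $87\%$ of the optimum. The optimum is approached by units with a second, more distant threshold for negative input.

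Equation~\eqref{eq:key} also restricts the critical behavior.

\textbf{Corollary.} \emph{For a strongly connected circuit with couplings $\lambda g_{ab}$, $\lambda>0$, and constant inputs $h$, let $m^*(h,\lambda)$ be the limit in Theorem 1(b). Each $(m_a^*)^2$ is locally Lipschitz in $(h,\lambda)$, including across the phase boundary.}

Thus any transition at nonzero coupling is continuous, and its order-parameter exponent, if one exists, satisfies $\beta\ge1/2$. Heterogeneous thresholds can give larger exponents \cite{Kojima}. No choice of gains or strongly connected wiring gives a smaller one.

\textit{Extension to Infinitely Divisible Couplings.}---
To compare synaptic laws we need a model that closes for all of them. Let $(\mu_s)_{s\ge0}$ be a convolution semigroup of probability measures, with
\begin{equation}
\int e^{ikx}\mu_s(dx)=e^{-s\psi(k)},\qquad\psi\not\equiv0 .
\end{equation}
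The function $\psi$ is called a L\'evy exponent. We draw $J_{ij}$ from $\mu_{g_{ab}/N}$. This is the setting of non-Gaussian DMFT \cite{Azaele}, and it includes Gaussian, stable, sparse, biased and purely excitatory couplings.

We use binary units in discrete time. A unit of population $a$ with field $x$ fires with probability $\phi_a(x)$, and then emits an amplitude $r_a\in(0,1]$. Constant inputs are included in $\phi_a$. The mean-field equations are
\begin{equation}
\begin{aligned}
m_a(t+1)&=\langle\phi_a(x_a)\rangle,\\
\ln\langle e^{ikx_a}\rangle&=-\sum_bg_{ab}\,m_b(t)\,\psi(r_bk).
\end{aligned}
\label{eq:binary}
\end{equation}
For $\psi=c|k|$ this is Eq.~\eqref{eq:dmft} with unit delays and couplings $cg_{ab}r_b$, so Theorem 1 applies. Below, ``stable'' means locally exponentially stable.

\textbf{Theorem 3.} \emph{Consider networks of the form \eqref{eq:binary}.}

(a) \emph{If $\psi^2$ is itself a L\'evy exponent, every one-population network has at most one active stationary state. Otherwise, some one-population network has two stable active states.}

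(b) \emph{If $\psi$ is not of the form $c|k|$, some strongly connected network has two stable active states and a stable orbit of period two. Two populations suffice unless the couplings lie on a lattice, and four always suffice.}

(c) \emph{If $\psi$ is real and $\psi(k)=o(|k|)$ as $k\to0$, one population with a nondecreasing gain can have two stable active states.}

For symmetric $\alpha$-stable couplings, $\psi^2=|k|^{2\alpha}$ is a L\'evy exponent exactly when $\alpha\le1$. There are therefore three regimes. For $\alpha>1$, one population can hold two active states. For $\alpha<1$, one population cannot, but two can. For $\alpha=1$, no number of populations can. Our construction for $\alpha<1$ uses a nonmonotone gain.

Part (c) covers every symmetric law with a finite mean. It shows that the open-loop bounds for $\alpha>1$ in Ref.~\cite{Kojima} do not prevent bistability. For purely excitatory stable couplings, $\psi=(-ik)^\alpha$, the boundary in part (a) lies at $\alpha=1/2$. A biased Cauchy law, $\psi=|k|-ibk$, fails the criterion for every $b\ne0$, in line with the sensitivity to bias found in Ref.~\cite{Tonjes}.

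The proof reduces to a statement about semigroups. If no loop is bistable, then $\mu_s/s$ must be nonincreasing and $s\mu_s$ nondecreasing. The first property holds exactly when $\psi$ is the square root of a L\'evy exponent. For nonlattice laws, the second then forces that exponent to be Brownian, so that $\psi=c|k|$.

\textit{Conclusion.}---
For nonnegative kernels and bounded nonnegative rates, the single attractor of the mean-field Cauchy network persists in every strongly connected circuit, together with a sharp closed-loop form of AGC. No other nonzero infinitely divisible law guarantees a single attractor for all gains and wirings. This robustness has a functional cost, since the population rates of such a circuit can neither store a bit permanently nor generate a rhythm.

These statements concern population rates, and they do not exclude chaos or memory in the activity of individual units. We have not treated sign-changing kernels, spiking units or finite networks. It also remains open which coupling laws guarantee a single attractor when all gains are required to be monotone.

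\clearpage
\onecolumngrid
\setcounter{equation}{0}
\setcounter{section}{0}
\setcounter{secnumdepth}{2}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
\textbf{\large Supplemental Material for: Macroscopic Rigidity Characterizes Cauchy Synapses in Mean-Field Neural Networks}
\end{center}

\section{Contraction Inequalities for Cauchy Networks}

This section proves Eq.~\eqref{eq:key} and combines it with synaptic filtering. For $x,y>0$ we write
\begin{equation}
D(x,y)=\frac{(x-y)^2}{xy}=4\sinh^2\Big(\frac12\ln\frac xy\Big).
\end{equation}

\subsection{A single population}

If $\phi_a=1$ almost everywhere, then $M_a\equiv1$ and Eq.~\eqref{eq:key} is trivial. Otherwise $M_a$ is a harmonic function of $z=h+i\sigma$ on the upper half-plane $\mathbb H$, with values in $(0,1)$. Choose a holomorphic $f$ with $\mathrm{Re}\,f=M_a$. Then $w=e^{i\pi f}$ maps $\mathbb H$ into itself, and $\arg w=\pi M_a$.

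The Schwarz--Pick lemma states that every holomorphic self-map of $\mathbb H$ satisfies
\begin{equation}
\frac{|w(z)-w(z')|^2}{\mathrm{Im}\,w(z)\,\mathrm{Im}\,w(z')}\le\frac{|z-z'|^2}{\mathrm{Im}\,z\,\mathrm{Im}\,z'} .
\end{equation}
By the law of cosines, $|w(z)-w(z')|^2\ge4|w(z)||w(z')|\sin^2[\pi(m-m')/2]$. Hence
\begin{equation}
\frac{4\sin^2[\pi(m-m')/2]}{\sin\pi m\,\sin\pi m'}\le\frac{(h-h')^2+(\sigma-\sigma')^2}{\sigma\sigma'} .
\label{S:pick}
\end{equation}
The infinitesimal form, $\sigma|\nabla M_a|\le\pi^{-1}\sin\pi M_a$, is the known gradient bound \cite{Chen}. It includes the open-loop bound quoted in the main text.

It remains to compare the left sides of Eqs.~\eqref{S:pick} and \eqref{eq:key}. For $m>m'$, put $\pi m=s+d$ and $\pi m'=s-d$, so that $0<d<s<\pi$. We need
\begin{equation}
\frac{\sin^2d}{\sin^2s-\sin^2d}\ge\frac{d^2(1+s^2/3)}{s^2-d^2}.
\end{equation}
Both denominators are positive. After clearing them, the inequality reads $H(d)\ge H(s)$ for $H(x)=(1+3/x^2)\sin^2x$. On $(0,\pi)$ we have $x\cot x\le1-x^2/3\le3/(3+x^2)$, and therefore
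\begin{equation}
\frac{H'(x)}{H(x)}=\frac2x\Big(x\cot x-\frac3{3+x^2}\Big)\le0 .
\end{equation}
This proves Eq.~\eqref{eq:key}.

\subsection{Filtering and mixing}

Every solution is bounded away from zero on each half-line $(-\infty,T]$. To see this, choose $\delta>0$ with $G_{ab}([\delta,\infty))\ge1/2$ for all $a,b$. A positive lower bound on $m$ up to time $T$ gives one on $\sigma$ up to time $T+\delta$. On $(T,T+\delta]$, the point $(h_a,\sigma_a)$ then stays in a compact subset of $\mathbb H$, where $M_a$ is continuous and positive. The claim follows by induction. Since $M_a$ is Lipschitz on these compact sets and the kernels have no atom at zero, Picard iteration on short intervals also gives a unique solution for each history.

Let $m,m'$ be solutions with inputs $h,h'$, and put $D_a(t)=D(m_a(t),m_a'(t))$. The Cauchy--Schwarz inequality gives
\begin{equation}
(\sigma_a-\sigma_a')^2\le\sigma_a'\sum_bg_{ab}\,G_{ab}*\frac{(m_b-m_b')^2}{m_b'}
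=\sigma_a'\sum_bg_{ab}\,G_{ab}*(m_bD_b).
\end{equation}
Together with Eq.~\eqref{eq:key}, this yields, for $t>0$,
\begin{equation}
\Big[1+\frac{\pi^2}{12}(m_a+m_a')^2\Big]D_a
\le\frac1{\sigma_a}\sum_bg_{ab}\,G_{ab}*(m_bD_b)+\frac{(h_a-h_a')^2}{\sigma_a\sigma_a'} .
\label{S:master}
\end{equation}
By Eq.~\eqref{eq:dmft}, the first term on the right is an average of past values of the $D_b$ with total weight one.

\section{Global Convergence: Proof of Theorem 1}

\subsection{Loss of initial conditions}

Let $h'=h$ and $m_a(t)\ge\epsilon>0$ for all $a,t$. Put $q=(1+\pi^2\epsilon^2/12)^{-1}<1$. The quantity $K(T)=\sup_{t\le T}\max_aD_a(t)$ is finite, and Eq.~\eqref{S:master} gives $K(T)\le\max\{K(0),qK(T)\}$. Thus $D_a(t)\le K(0)$ at all times.

Let $\bar D=\limsup_{t\to\infty}\max_aD_a(t)$. Splitting the convolutions at a lag $L$ gives
\begin{equation}
\bar D\le q\bar D+\frac{K(0)}{\epsilon}\max_{a,b}G_{ab}\big((L,\infty)\big).
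\end{equation}
Letting $L\to\infty$ shows that $\bar D=0$, so $m_a'/m_a\to1$.

Suppose now that the inputs are constant. Each shift $m(\cdot+s)$ with $s>0$ is a solution, so $m(t)-m(t-s)\to0$. By dominated convergence, $\sigma_a(t)-\sum_bg_{ab}m_b(t)\to0$. Every limit point of $m(t)$ is therefore an active stationary state. Applying the preceding argument to that constant solution shows that it attracts all solutions. This proves part (a).

\subsection{The phase boundary}

Write $M_a(h_a,\sigma)=\sigma c_a(\sigma)$. By Eq.~\eqref{eq:poisson}, $c_a(\sigma)$ is positive and strictly decreasing, and it tends to $c_a$ as $\sigma\downarrow0$. The spectral radius $R_\delta$ of $(c_a(\delta)g_{ab})$ therefore increases to $R$ as $\delta\downarrow0$. This also holds when some $c_a$ is infinite, because every population lies on a cycle.

\paragraph*{Case $R\le1$.}
All $c_a$ are finite, so $M_a(h_a,\cdot)$ extends continuously to $\sigma=0$ with value zero. Put $\bar m_a=\limsup_tm_a(t)$ and $s_a=\sum_bg_{ab}\bar m_b$. Fatou's lemma gives $\limsup_t\sigma_a(t)\le s_a$, so
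\begin{equation}
\bar m_a\le\max_{0\le\sigma\le s_a}M_a(h_a,\sigma)\le c_as_a .
\end{equation}
The last inequality is strict when $s_a>0$, which is the case for some $a$ if $\bar m\ne0$. Pairing with the positive left Perron vector $\ell$ of $(c_ag_{ab})$ would then give $\ell\cdot\bar m<R\,\ell\cdot\bar m$, a contradiction. Hence $\bar m=0$.

\paragraph*{Case $R>1$.}
Choose $\delta$ with $R_\delta>1$, and let $v$ be the corresponding positive right Perron vector. Consider the continuous map $\mathcal T_a(m)=M_a(h_a,\sum_bg_{ab}m_b)$ on the box $\epsilon v_a\le m_a\le1$. If $\sigma_a\le\delta$, then
\begin{equation}
\mathcal T_a(m)\ge c_a(\delta)\sigma_a\ge\epsilon R_\delta v_a\ge\epsilon v_a .
\end{equation}
If $\delta\le\sigma_a\le\sum_bg_{ab}$, then $\mathcal T_a(m)$ has a positive lower bound independent of $\epsilon$. For small $\epsilon$ the box is thus mapped into itself. Brouwer's theorem gives an active stationary state, and part (a) shows that it is unique and attracts all solutions. This proves part (b).

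\section{Closed-Loop Gain and Critical Exponents}

\subsection{Proof of the bound in Theorem 2}

Apply Eq.~\eqref{S:master} with $m^*$ as the unprimed solution and the driven solution as the primed one. Since $(m_a+m_a^*)^2\ge4m_am_a^*$, we obtain
\begin{equation}
D_a+\frac{\pi^2}3(m_a-m_a^*)^2\le\sum_bP_{ab}\,G_{ab}*D_b+\frac{(h_a-h_a^*)^2}{\sigma_a\sigma_a^*}.
\label{S:diss}
\end{equation}
The $D_b$ are nonnegative and locally bounded, and they vanish for $t\le0$. Hence $\int_0^TG_{ab}*D_b\,dt\le\int_0^TD_b\,dt<\infty$. Multiply Eq.~\eqref{S:diss} by $p_a$, sum over $a$, and integrate over $[0,T]$. Because $\sum_ap_aP_{ab}=p_b$, the terms containing $D$ can be dropped from both sides, leaving Eq.~\eqref{eq:agc}.

For two active stationary states, $G_{ab}*D_b=D_b$, and the same cancellation occurs without integration.

\subsection{Optimality of the constant}

Take one population with
\begin{equation}
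\phi(x)=\mathbf 1\{x>\cot u\}+\mathbf 1\{x<-\cot v\},\qquad g=\frac{\pi}{u+v},
\end{equation}
where $u,v>0$ are small. At $(h,\sigma)=(0,1)$,
\begin{equation}
M=\frac{u+v}\pi,\qquad\partial_hM=\frac{\sin^2u-\sin^2v}\pi,\qquad\partial_\sigma M=\frac{\sin2u+\sin2v}{2\pi}.
\end{equation}
Thus $\sigma^*=1$ is stationary and $g\,\partial_\sigma M<1$. By the implicit function theorem, as $u\to0$ with $v=\rho u$,
\begin{equation}
\sigma^*\frac{dm^*}{dh}=\frac{\partial_hM}{1-g\,\partial_\sigma M}\longrightarrow\frac3{2\pi}\,\frac{1-\rho^2}{1-\rho+\rho^2}.
\end{equation}
The value $\rho=0$ gives the Heaviside result, and $\rho=2-\sqrt3$ gives $\sqrt3/\pi$. This proves optimality in the stationary form.

For the dynamical form, apply a small step in $h$ and let $T\to\infty$. By Theorem 1, the ratio of the two norms in Eq.~\eqref{eq:agc} tends to the stationary ratio.

\subsection{Proof of the Corollary}

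Fix a compact box of parameters $(h,\lambda)$ in which $\lambda>0$ varies by at most a factor $e$. Constants $C$ may depend on this box and on the circuit.

The scales are bounded above, so Eq.~\eqref{eq:poisson} gives $m_a\ge\sigma_a/C$ in every active stationary state. Hence $m_a\ge g_{ab}m_b/C$. By strong connectivity, all rates and scales within one active state are comparable up to a factor $C$.

Take active states $m,m'$ at $(h,\lambda)$ and $(h',\lambda')$. Put $\epsilon=|\ln(\lambda/\lambda')|\le1$, and let $d=\max_b|\ln(m_b/m_b')|$ be attained at $b=a$. Then $|\ln(\sigma_a/\sigma_a')|\le d+\epsilon$, so
\begin{equation}
\sqrt{m_am_a'\,D(\sigma_a,\sigma_a')}\le|m_a-m_a'|\cosh\frac\epsilon2+(m_a+m_a')\sinh\frac\epsilon2\le|m_a-m_a'|+\epsilon(m_a+m_a').
\end{equation}
Multiply Eq.~\eqref{eq:key} by $m_am_a'$ and set $Z=|m_a^2-m_a'^2|$. This gives
\begin{equation}
\frac{\pi^2}{12}Z^2\le2\epsilon Z+4\epsilon^2+C|h-h'|^2,
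\end{equation}
and hence $Z\le C(\epsilon+|h-h'|)$. For any other population,
\begin{equation}
|m_b^2-m_b'^2|\le(m_b+m_b')^2\tanh(d/2)\le C(m_a+m_a')^2\tanh(d/2)=CZ .
\end{equation}
This is the Lipschitz bound between active points.

The active region is open, because $R=\sup_\delta R_\delta$ and each $R_\delta$ is continuous in the parameters. A segment from an active point to a silent point therefore has a first silent point. The rates tend to zero as this point is approached. Otherwise, by comparability, a subsequence would converge to an active stationary state there, contrary to Theorem 1(b). Passing to the limit extends the Lipschitz bound across the boundary.

\section{Characterization of the Cauchy Law: Proof of Theorem 3}

We call $\phi$ a \emph{test gain} if it is smooth, takes values in $[0,1]$, and has a compactly supported derivative. For such a gain,
\begin{equation}
F(s)=\mu_s(\phi)=\int\phi\,d\mu_s
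\end{equation}
is continuously differentiable on $[0,\infty)$. Indeed $F'(s)=\mu_s(\mathcal A\phi)$, where the generator $\mathcal A$ maps $\phi$ to a bounded continuous function.

For $B\ge0$, the gain $\phi_B(x)=\int\phi(x+y)\mu_B(dy)$ satisfies $\mu_s(\phi_B)=F(B+s)$. It is nondecreasing if $\phi$ is. With unit amplitudes, a population can therefore implement any map $m\mapsto F(B+gm)$ with $B\ge0$ and $g>0$.

We also use standard facts about a L\'evy exponent $\Psi$ \cite{Bertoin}. It has the representation
\begin{equation}
\Psi(k)=Ak^2-ibk+\int\big(1-e^{ikx}+ikx\mathbf 1_{|x|<1}\big)\,\Pi(dx),\qquad A\ge0,
\label{S:LK}
\end{equation}
and $\Psi(k)/k^2\to A$ as $|k|\to\infty$. The law with characteristic function $e^{-\Psi}$ has variance $2A+\int x^2\,\Pi(dx)$, which may be infinite.

\subsection{Amplification implies bistability}

\textbf{Lemma 1.} \emph{Let $F\in C^1([0,\infty))$ be bounded and nonnegative, and suppose that $W(s)=sF'(s)-F(s)$ is positive somewhere. Then there are $B,g>0$ and $0<s_-<s_+$ such that}
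\begin{equation}
s_\pm=B+gF(s_\pm),\qquad0<gF'(s_\pm)<1 .
\label{S:latch}
\end{equation}

\textit{Proof.} We have $W(0)\le0$. Moreover, $W$ cannot be positive on a half-line, because $(F/s)'=W/s^2$ and $0\le F/s\to0$. Thus $\{W>0\}$ has a bounded component $I$, and $W$ vanishes at both ends of $I$. On $I$ we have $F'>0$.

Let $w_0$ be the maximum of $W$ on $I$, attained at $s_0$, and define
\begin{equation}
Q_w(s)=\frac{F(s)+w}s,\qquad Q_w'(s)=\frac{W(s)-w}{s^2}.
\end{equation}
The function $Q_{w_0}$ is nonincreasing on $I$ and strictly decreasing near both ends. There are therefore $s_1<s_0<s_2$ in $I$ with $Q_{w_0}(s_1)>Q_{w_0}(s_0)>Q_{w_0}(s_2)$. Fix $w\in(0,w_0)$ so close to $w_0$ that these inequalities also hold for $Q_w$. Now $Q_w'(s_0)>0$.

By Sard's theorem, $Q_w$ has regular values $1/g>0$ arbitrarily close to $Q_w(s_0)$. For a sufficiently close one, $Q_w-1/g$ is positive at $s_1$, negative at a point slightly left of $s_0$, positive at a point slightly right of $s_0$, and negative at $s_2$. All its zeros are simple, so it has two zeros $s_\pm\in I$ with negative slope. Setting $B=gw$ and using $Q_w'=(F'-Q_w)/s$ gives Eq.~\eqref{S:latch}. \hfill$\square$

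\medskip
\textbf{Lemma 2.} \emph{Let $F(s)=\mu_s(\phi)$ for a test gain $\phi$.}

(i) \emph{If $F(s)/s$ is not nonincreasing, a one-population network with gain $\phi_B$, for some $B>0$, has two stable active states.}

(ii) \emph{If $F(s)/s$ is not nonincreasing, or $sF(s)$ is not nondecreasing, a loop of two populations has two stable active states and a stable orbit of period two.}

\textit{Proof.} In case (i), Lemma 1 applies to $F$. The map $f(m)=F(B+gm)$ has the distinct stable fixed points $F(s_\pm)$. They are positive, since $F\ge0$ and $F'(s_\pm)\ne0$.

For (ii), consider a loop
\begin{equation}
m_1(t+1)=f_1(m_2(t)),\qquad m_2(t+1)=f_2(m_1(t)).
\end{equation}
Under the first hypothesis, take $f_1=f_2=f$ and $m_1^\pm=m_2^\pm=F(s_\pm)$.

Under the second, there is $s_0>0$ with $s_0F'(s_0)<-F(s_0)$. Here $F(s_0)>0$, because $F'$ vanishes at any interior zero of $F$. Put $g_1=s_0/F(s_0)$ and $\tilde F(s)=F(g_1F(s))$. Then
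\begin{equation}
\frac{s_0\tilde F'(s_0)}{\tilde F(s_0)}=\Big(\frac{s_0F'(s_0)}{F(s_0)}\Big)^2>1 .
\end{equation}
Apply Lemma 1 to $\tilde F$. Take $f_1(m)=F(B+gm)$, $f_2(m)=F(g_1m)$, $m_1^\pm=F(s_\pm)$ and $m_2^\pm=\tilde F(s_\pm)$. These rates are positive, because $\tilde F'(s_\pm)\ne0$ and hence $F'(s_\pm)\ne0$. They satisfy $m_a^+\ne m_a^-$, because $s_\pm=B+gm_2^\pm$ and $m_2^\pm=f_2(m_1^\pm)$.

In both cases $(m_1^+,m_2^+)$ and $(m_1^-,m_2^-)$ are stationary, while $(m_1^+,m_2^-)$ and $(m_1^-,m_2^+)$ are exchanged at each step. At all four points, the Jacobian of the two-step map is diagonal with entries in $(0,1)$, by Eq.~\eqref{S:latch}. \hfill$\square$

\subsection{Square roots of L\'evy exponents: part (a)}

Suppose that $\Psi=\psi^2$ is a L\'evy exponent, with semigroup $(q_u)$. Both $\psi$ and $\psi^2$ have nonnegative real part. Hence $\psi$ is the principal square root of $\Psi$, and
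\begin{equation}
\mathrm{Re}\,\psi\ge|\psi|/\sqrt2 .
\label{S:sector}
\end{equation}
Bochner's subordination formula gives
\begin{equation}
\frac{\mu_s(\phi)}s=\int_0^\infty\frac{e^{-s^2/4u}}{\sqrt{4\pi u^3}}\,q_u(\phi)\,du .
\end{equation}
For any gain, the right side is strictly decreasing in $s$ or identically zero. This monotonicity is a known property of subordinated Poisson semigroups \cite{Mei}. It implies that $m=\mu_{gm}(\phi)$ has at most one positive solution. For one population, the amplitude can be absorbed into $\phi$, so the first assertion follows.

Conversely, suppose that no one-population network has two stable active states. By Lemma 2(i), $\mu_{2s}(\phi)\le2\mu_s(\phi)$ for all test gains and all $s>0$. Thus $\nu_s=2\mu_s-\mu_{2s}$ is a probability measure. Its characteristic function satisfies
\begin{equation}
\frac{1-\hat\nu_s(k)}{s^2}=\Big(\frac{1-e^{-s\psi(k)}}s\Big)^2\longrightarrow\psi(k)^2\qquad(s\downarrow0).
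\label{S:square}
\end{equation}
The left side is the exponent of a compound Poisson law, and the limit is continuous. By L\'evy's continuity theorem, $e^{-u\psi^2}$ is a characteristic function for every $u>0$. Hence $\psi^2$ is a L\'evy exponent. This proves part (a).

\subsection{Rigidity: part (b)}

\textbf{Lemma 3.} \emph{Suppose that $\Psi=\psi^2$ is a L\'evy exponent, that $\psi(k)\ne0$ for $k\ne0$, and that the measures $s\mu_s$ are nondecreasing in $s$. Then $\psi(k)=c|k|$ for some $c>0$.}

\textit{Proof.} We bound the density of $\mu_s$ using large $s$, and then test the bound at small $s$.

Let $Y$ have characteristic function $e^{-\Psi}$. If $Y$ has mean zero and finite variance, write the variance as $2c^2>0$. Then $\psi(k)/|k|\to c$ as $k\to0$. In all other cases put $c=\infty$. Then $|\Psi(k)|/k^2\to\infty$ as $k\to0$. For infinite variance this follows from Fatou's lemma applied to the real part of Eq.~\eqref{S:LK}. For finite variance and nonzero mean it follows from $\Psi(k)\sim-ik\langle Y\rangle$. By Eq.~\eqref{S:sector}, $\mathrm{Re}\,\psi(k)/|k|\to\infty$ in these cases. In every case, since $\psi$ vanishes only at the origin, each bounded interval admits $\kappa>0$ with $\mathrm{Re}\,\psi(k)\ge\kappa|k|$.

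Let $f\ge0$ be continuous and integrable, with compactly supported Fourier transform $\hat f(k)=\int e^{-ikx}f(x)\,dx$. For $T\ge s$, monotonicity and Fourier inversion give
\begin{equation}
s\mu_s(f)\le T\mu_T(f)=\frac1{2\pi}\int\hat f(k/T)\,e^{-T\psi(k/T)}\,dk
\ \xrightarrow[T\to\infty]{}\ \frac1{\pi c}\int f(x)\,dx .
\end{equation}
The limit follows by dominated convergence, with majorant $\|\hat f\|_\infty e^{-\kappa|k|}$. Taking translates of a Fej\'er kernel $K$ shows that the probability density $\mu_s*K$ is at most $1/(\pi cs)$ everywhere. In particular $c<\infty$. Letting the width of $K$ tend to zero shows that $\mu_s$ has a density with the same bound. Thus, if $X_s$ has law $\mu_s$, the density of $X_s/s$ is at most $1/(\pi c)$.

As $s\downarrow0$,
\begin{equation}
s\psi(k/s)=\sqrt{s^2\Psi(k/s)}\longrightarrow\sqrt A\,|k| .
\end{equation}
So $X_s/s$ converges in law to a Cauchy variable of scale $\sqrt A$, or to zero if $A=0$. A uniform density bound is preserved under weak limits. Therefore $A>0$ and $1/(\pi\sqrt A)\le1/(\pi c)$, that is, $A\ge c^2$. Since $2c^2=2A+\int x^2\,\Pi(dx)$, we obtain $\Pi=0$ and $A=c^2$. The mean of $Y$ is zero, so $\Psi=c^2k^2$. \hfill$\square$

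\medskip
Now let $\psi$ be a nonzero exponent that is not of the form $c|k|$. There are three cases.

\paragraph*{Case 1: $\psi^2$ is not a L\'evy exponent.}
By Eq.~\eqref{S:square}, some $\nu_s$ is not a positive measure. Hence $F(s)/s$ is not nonincreasing for some test gain, and Lemma 2(ii) gives the required network.

\paragraph*{Case 2: $\psi^2$ is a L\'evy exponent and $\psi$ vanishes only at zero.}
By Lemma 3, the measures $s\mu_s$ are not nondecreasing. Some smooth compactly supported gain detects this, and Lemma 2(ii) applies again.

\paragraph*{Case 3: $\psi^2$ is a L\'evy exponent and $\psi(k_0)=0$ for some $k_0\ne0$.}
Every $\mu_s$ is then supported on the lattice $(2\pi/k_0)\mathbb Z$. Thus $\psi$ is periodic and bounded, and its zeros form a proper closed subgroup of $\mathbb R$. Choose an irrational $r\in(0,1)$ and put
\begin{equation}
\tilde\psi(k)=\psi(k)+\psi(rk).
\end{equation}
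By Eq.~\eqref{S:sector}, this exponent vanishes only at zero. It is bounded, so it is not a Cauchy exponent. Case 1 or Case 2 therefore supplies a two-population loop for $\tilde\psi$.

Replace each population of that loop by two copies with the same gain and the same coupling parameters, but with amplitudes $1$ and $r$. Draw the couplings from the original law. By Eq.~\eqref{eq:binary}, the two copies have equal rates after one step, and from then on they follow the loop for $\tilde\psi$. The two stationary states and the periodic orbit therefore persist and remain stable. This proves part (b).

\subsection{Monotone gains for light tails: part (c)}

Let $\psi$ be real with $\psi(k)=o(|k|)$ as $k\to0$. The signed measure $\nu=2\mu_1-\mu_2$ is symmetric and has total mass one. Suppose that $\nu((\theta,\infty))\ge0$ for all $\theta>0$. For a standard Gaussian variable $\xi$ and $\epsilon>0$, the identity $1-\hat\nu=(1-e^{-\psi})^2$ gives
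\begin{equation}
\frac1{\epsilon^2}\Big\langle\big(1-e^{-\psi(\epsilon\xi)}\big)^2\Big\rangle
=\int\frac{1-e^{-\epsilon^2x^2/2}}{\epsilon^2}\,\nu(dx)
=2\int_0^\infty\theta\,e^{-\epsilon^2\theta^2/2}\,\nu\big((\theta,\infty)\big)\,d\theta .
\end{equation}
The left side is positive at $\epsilon=1$. It tends to zero as $\epsilon\downarrow0$ by dominated convergence, because $0\le1-e^{-\psi(k)}\le C|k|$. The right side cannot decrease as $\epsilon\downarrow0$, which is a contradiction.

Hence $\mu_2((\theta,\infty))>2\mu_1((\theta,\infty))$ for some $\theta>0$. Approximating the indicator of $(\theta,\infty)$ pointwise, we find a nondecreasing test gain with $F(2)>2F(1)$. Lemma 2(i) gives two stable active states with the nondecreasing gain $\phi_B$. This completes the proof of Theorem 3.

\end{document}
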